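# The Integrality Gap of Discrete Single-Item Auction Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ bidders with finitely many possible values compete for one item, the allocation rules of dominant-strategy truthful auctions form a polytope, whose integral points are the deterministic rules. We ask how far this polytope is from being integral. Its worst-case integrality gap, over all finite value spaces and non-negative weights, turns out to be exactly $n/2$.

The proof places information in the low-order digits of the bids, where lotteries can use it and deterministic rules cannot. We carry this over to correlated private values, under ex-post individual rationality and non-negative payments. For consumer surplus, the worst-case ratio between optimal randomized and optimal deterministic auctions lies between $H_n-\frac12$ and the harmonic number $H_n$. For welfare minus a fixed fraction $0<\beta<1$ of the payments, it converges to $1/(1-\beta)$ as $n$ grows.

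Finally, for revenue in the same model we prove that the ratio is at least $1+1/e-O(n^{-1/2})$. The best earlier lower bound known to us is $14/13$.

## 1 Introduction

One of the lessons of Myerson's theory [13] is that the seller of a single item has no need for lotteries. If the bidders' values are independent, a deterministic auction is optimal among all randomized ones. This remains true for finite supports [6, 8], and for objectives that combine revenue with social welfare [8, 9].

With finite supports, auction design is a linear program. Its allocation variables obey two kinds of constraints: at each bid profile the winning probabilities sum to at most one, and each bidder's probability is monotone in her own bid. Giannakopoulos and Hahn [8] make this *allocation polytope* the basis of their treatment, and propose to explain the optimality of determinism by its integrality.

The polytope does not depend on the prior, so such an explanation would also cover correlated values. For these, lotteries are known to help slightly once there are three bidders [2, 4]. The integrality lemma of [8, Section 3.2] therefore fails for $n\ge3$. The optimality of determinism for independent values is unaffected, since it also follows from ironing.

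This leaves a quantitative question. *How far is the allocation polytope from being integral, and how much of that distance is visible to linear combinations of revenue and welfare?* The known examples lose only a few percent of the revenue, so one might expect the polytope to be almost integral. We show that its gap is linear in the number of bidders, and that a logarithmic gap survives for a standard private-value objective.

### 1.1 Related Work

Dobzinski, Fu and Kleinberg [4] show that, with two bidders, every truthful lottery is a mixture of deterministic truthful auctions. They also give a correlated three-bidder prior on which lotteries earn about $1.001$ times more revenue. Caragiannis, Kaklamanis and Kyropoulou [2] raise this factor to $14/13$. Chen, Hu, Lu and Wang [3] prove that it never exceeds $1+1/\sqrt e\approx1.607$. The view of a deterministic auction as a packing of axis-parallel segments appears in the hardness proof of Papadimitriou and Pierrakos [15].

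The polytope itself has been studied in neighbouring models. For interdependent values, with the item always allocated, Loiseau, Mauras and Xu [11] prove integrality for two bidders or two signals, and show that fractional vertices can occur otherwise. Niemeyer and Preusser [14] study fractional vertices for allocation without money. Feldman [7] obtains tight prior-free welfare guarantees for mixtures of deterministic auctions. Her lower bound uses the same elementary obstruction as ours, namely two winners who can raise their bids to a common profile. To our knowledge, the integrality gap has not been determined before.

Hartline and Roughgarden [9] show that consumer surplus can be a factor $\Theta(\log n)$ below optimal welfare. Their lower bound uses independent exponential values, for which lotteries are no better than deterministic auctions. We use their distribution and their top-$k$ lotteries. Our upper bound in Section 4 is a reweighting of their mechanism, and our contribution there is the nearly matching separation between two classes of *truthful* auctions.

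Dobzinski and Uziely [5] show that removing a weak bidder can reduce revenue by a factor $1+1/e$. Section 5 borrows their nested equal-revenue distributions, selected by the bids of other small bidders. What we add is a replacement for the weak bidder that only lotteries can exploit.

Our main lemma follows the container paradigm [1, 16]: cover all solutions by a few coarse objects, and then take a random sample. Tomon [17] used this approach to find triangle-free families of lines with small independence number. Monotonicity lets us construct the containers directly.

### 1.2 Our Results

After fixing the model in Section 2, we determine the integrality gap in Section 3. Every truthful allocation rule, scaled by $2/n$, is a mixture of deterministic truthful rules, and no larger factor works for all finite value spaces (Theorem 3.1). The substance is the lower bound, which comes from a general hiding lemma (Lemma 3.4).

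Section 4 turns that lemma into a way of building correlated private-value priors (Lemma 4.2). We use it to determine the advantage of lotteries, within an additive $1/2$, for every objective $\mathsf{SW}-\beta\,\mathsf{Rev}$ with $0<\beta\le1$ (Theorem 4.1). For consumer surplus, which is the case $\beta=1$, the advantage is $\ln n+O(1)$.

Section 5 applies the same method to revenue and proves the lower bound $1+1/e-O(n^{-1/2})$ (Theorem 5.1). We do not determine the exact revenue gap. Together with [3], our bound places its supremum over $n$ between $1+1/e\approx1.368$ and $1+1/\sqrt e$.

## 2 Preliminaries

### 2.1 Model and Notation

Write $[k]=\{1,\dots,k\}$. There is one item and there are $n\ge2$ bidders. Bidder $i$ has a private value in a finite set $V_i\subseteq\mathbb R_+$. The profile $v$ is drawn from a prior $F$ on $V=V_1\times\dots\times V_n$, which may be correlated.

An *auction* $(a,p)$ specifies winning probabilities $a_i(v)\ge0$ with $\sum_i a_i(v)\le1$, and expected payments $p_i(v)$. It is *deterministic* if all $a_i(v)$ lie in $\{0,1\}$. Its revenue and social welfare are
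$$\mathsf{Rev}=\mathbb E_{v\sim F}\sum_i p_i(v),\qquad \mathsf{SW}=\mathbb E_{v\sim F}\sum_i v_i\,a_i(v).$$

We use Hoeffding's inequality [10] in the following form. The average of $N$ independent $[0,1]$-valued random variables exceeds its expectation by more than $\delta$ with probability at most $\exp(-2\delta^2N)$.

### 2.2 Incentive Compatibility

An auction is *truthful* if, for all $i$, all $v\in V$ and all $t\in V_i$,
$$v_ia_i(v)-p_i(v)\ \ge\ v_ia_i(t,v_{-i})-p_i(t,v_{-i})\qquad\text{and}\qquad 0\le p_i(v)\le v_ia_i(v).$$
Thus we always require dominant-strategy incentive compatibility, ex-post individual rationality and non-negative payments. For lotteries, utilities are taken in expectation over the auction's own randomness.

The *allocation polytope* is
$$\mathcal P(V)=\Big\{a\ge0\ \Big|\ \textstyle\sum_i a_i(v)\le1\text{ for all }v,\ \text{ and each }a_i\text{ is non-decreasing in }v_i\Big\}.$$
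We write $\mathcal D(V)$ for its set of $0/1$ points.

The next lemma is the standard local description of truthfulness [8, 12]. A proof is in Appendix A. For fixed $i$ and $v_{-i}$, write $V_i=\{t_1<\dots<t_K\}$, and let $a(k)$ and $p(k)$ be the allocation and payment of bidder $i$ at bid $t_k$. Put $t_0=a(0)=p(0)=0$.

**Lemma 2.1 (Prices).** *An auction is truthful if and only if $a\in\mathcal P(V)$ and, for every $i$ and $v_{-i}$, there are prices $c_l\in[t_{l-1},t_l]$ such that*
$$p(k)=\sum_{l=1}^k c_l\,\big(a(l)-a(l-1)\big)\qquad\text{for all }k\in[K].$$

In a deterministic truthful auction, therefore, losers pay nothing. A winner whose lowest winning bid is $t_l$ pays a price in $[t_{l-1},t_l]$.

### 2.3 Gaps

The *integrality gap* of the allocation polytope is
$$\Gamma_n=\sup_{V,\ w\ge0,\ w\ne0}\ \frac{\max_{a\in\mathcal P(V)}w^\top a}{\max_{d\in\mathcal D(V)}w^\top d}.$$

For a non-zero objective $\mathsf{Obj}=\rho_1\mathsf{Rev}+\rho_2\mathsf{SW}$, let $\mathsf{Opt}(F)$ be its maximum over truthful auctions, and $\mathsf{Det}(F)$ its maximum over deterministic truthful auctions. Define
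$$\mathsf{Gap}_n(\mathsf{Obj})=\sup\ \mathsf{Opt}(F)/\mathsf{Det}(F),$$
where the supremum is over all $n$-bidder instances $(V,F)$ with $\mathsf{Det}(F)>0$.

A mixture of deterministic truthful auctions achieves at most $\mathsf{Det}(F)$, so our lower bounds apply to such mixtures too. Requiring full support would not change the gap. Indeed, mixing $F$ with an $\varepsilon$ fraction of the uniform distribution changes the objective of every truthful auction by $O(\varepsilon)$.

## 3 The Allocation Polytope: a Sparse Sampling Approach

This section proves the following theorem.

> **Theorem 3.1 (Integrality Gap).** *For every $n\ge2$, the following hold.*
>
> 1. *For every $V$ and every $a\in\mathcal P(V)$, the rule $\frac2n a$ is a convex combination of rules in $\mathcal D(V)$.*
> 2. *For every $\varepsilon\in(0,1)$ there are an integer $M$, bounded by a polynomial in $n$ and $1/\varepsilon$, a non-zero $0/1$ vector $w$, and a rule $a\in\mathcal P([M]^n)$ with entries in $\{0,\frac12\}$, such that*
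> $$w^\top a=\tfrac12\|w\|_1\qquad\text{and}\qquad w^\top d\le\big(\tfrac1n+\varepsilon\big)\|w\|_1\quad\text{for all }d\in\mathcal D([M]^n).$$
> 3. *$\Gamma_n=n/2$.*

Point 3 follows at once from Points 1 and 2. In Point 2, the vector $w$ will designate one bidder at each of certain profiles. A lottery serves the designated bidder half of the time, while no deterministic rule does appreciably better than guessing.

### 3.1 Rounding by Pairs

*Proof of Point 1.* We apply two-bidder rounding (see [4]) to a random pair. Draw a uniform pair $i<j$ and a uniform $\theta\in(0,1)$. Let $i$ win where $a_i(v)>\theta$, and let $j$ win where $a_j(v)>1-\theta$. These events are disjoint because $a_i(v)+a_j(v)\le1$, and the resulting rule is monotone. Each bidder belongs to the pair with probability $2/n$, so the expected rule is $\frac2na$. ∎

If we keep the prices $c_l$ of Lemma 2.1, the rounding also scales expected payments by $2/n$. Hence, for every objective and prior,
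$$\mathsf{Det}(F)\ge\tfrac2n\,\mathsf{Opt}(F).\tag{1}$$

### 3.2 Sketching Deterministic Rules

A rule in $\mathcal D([M]^n)$ is described by $nM^{n-1}$ thresholds. We show that an approximate description needs only on the order of $M^{n-2}$ bits, for fixed $n$ and accuracy. The saved factor of $M$ drives all our lower bounds.

**Lemma 3.2 (Sketches).** *Let $L$ divide $M$. There is a set $\mathcal B$ of at most $(L+1)^{n^2LM^{n-2}}$ maps $b:[M]^n\to\{0,1,\dots,n,*\}$ such that:*

1. *every $b\in\mathcal B$ equals $*$ on at most an $n/L$ fraction of $[M]^n$;*
2. *for every $d\in\mathcal D([M]^n)$ there is a $b\in\mathcal B$ for which $d_i(x)=1$ implies $b(x)\in\{i,*\}$.*

*Proof.* Split $[M]$ into $L$ consecutive intervals of equal length, and let $\lambda(t)\in[L]$ be the index of the interval containing $t$. Fix $d$. For bidders $i\ne j$, bids $z$ of the other $n-2$ bidders, and $\ell\in[L]$, define
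$$\tau_{ij}(z,\ell)=\min\{\lambda(u_i)\mid d_i(u)=1,\ u_{-ij}=z,\ \lambda(u_j)=\ell\},$$
with $\min\emptyset=L+1$. There are at most $(L+1)^{n^2LM^{n-2}}$ possible tables $\tau$. Set
$$\theta_i(x)=\max_{j\ne i}\ \tau_{ij}\big(x_{-ij},\lambda(x_j)\big).$$
This number does not depend on $x_i$, and $d_i(x)=1$ implies $\lambda(x_i)\ge\theta_i(x)$.

We claim that at most one bidder has $\lambda(x_i)>\theta_i(x)$. Suppose that both $i$ and $j$ do. Then there are profiles $u$ and $u'$, agreeing with $x$ outside $\{i,j\}$, such that
$$d_i(u)=1,\qquad\lambda(u_i)<\lambda(x_i),\qquad\lambda(u_j)=\lambda(x_j),$$
$$d_j(u')=1,\qquad\lambda(u'_j)<\lambda(x_j),\qquad\lambda(u'_i)=\lambda(x_i).$$
Thus $u_i<u'_i$ and $u'_j<u_j$. By monotonicity, both bidders win at $(u'_i,u_j,x_{-ij})$, which is impossible.

Now put $b(x)=*$ if $\lambda(x_i)=\theta_i(x)$ for some $i$. Otherwise, let $b(x)$ be the bidder with $\lambda(x_i)>\theta_i(x)$, or $0$ if there is none. The map $b$ depends only on $\tau$, and it satisfies Property 2. Given $x_{-i}$, the equality $\lambda(x_i)=\theta_i(x)$ holds for at most a $1/L$ fraction of the bids $x_i$, which gives Property 1. Let $\mathcal B$ consist of the maps obtained in this way. ∎

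### 3.3 Hiding a Scenario in the Bids

All distances below are Hamming distances.

**Definition 3.3 (Sparse sets).** A set $X\subseteq[M]^n$ is *sparse* if any two of its points are at distance at least two, and every $y\in[M]^n$ is at distance exactly one from at most two points of $X$.

For a sparse $X$, let $x^i(y)$ denote the point of $X$ that agrees with $y$ outside coordinate $i$, if there is one. It is unique, and it does not depend on $y_i$. We will use the following dichotomy:
$$\text{if }y\in X,\text{ every }x^i(y)\text{ equals }y;\qquad\text{if }y\notin X,\ x^i(y)\text{ exists for at most two }i.\tag{2}$$
The second part holds because, for $y\notin X$, the point $x^i(y)$ differs from $y$ precisely in coordinate $i$.

We will attach a *scenario* to each point of $X$, so that deterministic rules gain almost nothing from it. Later we need this for several rules at once, indexed by a finite set $T$. A *winner list* is an element $\omega\in\{0,\dots,n\}^T$, where $0$ means that nobody wins. A *score* is a function from winner lists to $[0,1]$ that cannot increase when entries are replaced by $0$.

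**Lemma 3.4 (Hiding).** *Let $\pi$ be a distribution on a finite set $\Sigma$, let $g_s$ be a score for each $s\in\Sigma$, and put $g^*=\max_\omega\mathbb E_{s\sim\pi}\,g_s(\omega)$. For every $\varepsilon\in(0,1)$ there are an integer $M$, a non-empty sparse set $X\subseteq[M]^n$ and a map $\sigma:X\to\Sigma$ such that, for $x$ uniform in $X$:*

1. *the law of $\sigma(x)$ is within total variation distance $\varepsilon$ of $\pi$;*
2. *for every family $(d^t)_{t\in T}$ of rules in $\mathcal D([M]^n)$, the list $\omega(x)$ of their winners at $x$ satisfies $\mathbb E_x\,g_{\sigma(x)}(\omega(x))\le g^*+\varepsilon$.*

*Moreover, $M$ is bounded by a polynomial in $n$, $|T|$, $|\Sigma|$ and $1/\varepsilon$.*

*Proof.* Put
$$\delta=\frac\varepsilon3,\qquad L=\Big\lceil\frac{n|T|}{\delta}\Big\rceil,\qquad D=\Big\lceil\frac{|T|\,n^2L\ln(L+1)+|\Sigma|+1}{\delta^2}\Big\rceil.$$
Let $M$ be the least multiple of $L$ that is at least $6n^3D^2/\delta$. Draw $N=DM^{n-2}$ independent samples $(x,s)$, with $x$ uniform in $[M]^n$ and $s\sim\pi$ independent of $x$.

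*Concentration.* For a tuple $\mathbf b=(b^t)_{t\in T}$ of sketches from Lemma 3.2, let $G_{\mathbf b}(x,s)=1$ if some $b^t(x)$ equals $*$, and $G_{\mathbf b}(x,s)=g_s\big((b^t(x))_{t\in T}\big)$ otherwise. Since $s$ is independent of $x$,
$$\mathbb E\,G_{\mathbf b}\le g^*+n|T|/L\le g^*+\delta.$$
Consider the functions $G_{\mathbf b}$, together with the indicators of the events $s\in\Sigma'$ for all $\Sigma'\subseteq\Sigma$. By Hoeffding's inequality and the choice of $D$, the probability that any of their sample averages exceeds its expectation by more than $\delta$ is at most
$$\big(|\mathcal B|^{|T|}+2^{|\Sigma|}\big)\exp(-2\delta^2N)\le2e^{-2}<\tfrac13 .$$

*Sparsity.* Call a sample $(x,s)$ *bad* if another sample lies within distance one of $x$, or if two other samples lie within distance one of the same neighbour of $x$. A ball of radius one has at most $nM$ points, so a given sample lands in it with probability at most $nM^{1-n}$. A sample is therefore bad with probability at most
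$$\frac{nD}{M}+nM\Big(\frac{nD}{M}\Big)^2\le\frac{2n^3D^2}{M}\le\frac\delta3 .$$
By Markov's inequality, more than $\delta N$ samples are bad with probability at most $1/3$.

Fix an outcome in which neither failure occurs, and discard the bad samples. The remaining points are distinct and form a sparse set $X$. Their scenarios define $\sigma$. Discarding changes the average of any $[0,1]$-valued function by at most $\delta$, so Property 1 holds with error $2\delta$.

Given rules $d^t$, let $\mathbf b$ be the tuple of their sketches. If no $b^t(x)$ equals $*$, then $\omega(x)$ arises from $(b^t(x))_t$ by replacing some entries by $0$. So $g_s(\omega(x))\le G_{\mathbf b}(x,s)$ holds everywhere. The average of the right-hand side over the remaining samples is at most $g^*+3\delta$, which is Property 2. ∎

*Proof of Point 2 of Theorem 3.1.* Apply Lemma 3.4 with $|T|=1$, with $\pi$ uniform on $\Sigma=[n]$, and with $g_s(\omega)=\mathbf 1[\omega=s]$. Then $g^*=1/n$. Let $w_i(x)=1$ exactly when $x\in X$ and $\sigma(x)=i$. We have $\|w\|_1=|X|$, and Property 2 is the required bound on $w^\top d$.

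Put $a_i(y)=\frac12$ if $x^i(y)$ exists and $\sigma(x^i(y))=i$, and $a_i(y)=0$ otherwise. This does not depend on $y_i$, so it is monotone. It is feasible by (2), and $w^\top a=|X|/2$. ∎

*Remark 3.5.* In this lottery no bidder can influence her own allocation, and the rounding of Section 3.1 preserves that property. So $n/2$ is also the exact integrality gap when allocations are required to ignore one's own bid, as they are when there is no money and the item may be withheld.

## 4 Correlated Private Values: a Scenario Approach

The weights in Theorem 3.1 need not come from any private-value objective. We now show that a large gap remains for $\mathsf{SW}-\beta\,\mathsf{Rev}$. This is the total utility of all parties when a fraction $\beta$ of every payment is burnt. For $\beta\in(0,1]$, define
$$\gamma_1=1,\qquad\gamma_{j+1}=\frac{\beta j}{1+\beta j}\,\gamma_j,\qquad H_{n,\beta}=\sum_{j=1}^n\gamma_j .$$

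> **Theorem 4.1 (Money Burning).** *For single-item auctions with $n\ge2$ bidders and correlated private values, the following hold.*
>
> 1. *For every $\beta\in(0,1]$ we have $n\gamma_n\le1$ and*
> $$H_{n,\beta}-\tfrac12n\gamma_n\ \le\ \mathsf{Gap}_n(\mathsf{SW}-\beta\,\mathsf{Rev})\ \le\ H_{n,\beta}.$$
> 2. *For consumer surplus, $H_n-\frac12\le\mathsf{Gap}_n(\mathsf{SW}-\mathsf{Rev})\le H_n$.*
> 3. *For every $\beta\in(0,1)$, $\ \lim_{n\to\infty}\mathsf{Gap}_n(\mathsf{SW}-\beta\,\mathsf{Rev})=1/(1-\beta)$.*

The upper bound is achieved by a mixture of deterministic auctions that ignores the prior. The lower bound is witnessed by lotteries that charge nothing. We begin with a tool that works for any objective.

### 4.1 From Scenarios to Priors

A *scenario system* consists of a value space $V$, a distribution $\pi$ on a finite set $\Sigma$, and a prior $F^s$ on $V$ for each $s\in\Sigma$. We compare two sellers.

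The first seller observes $s$ and runs a truthful auction $(a^s,p^s)$. Her auctions must be *compatible*:
$$a_i^s(v)+a_j^{s'}(v)\le1\qquad\text{for all }v\in V,\ i\ne j,\ s,s'\in\Sigma.\tag{3}$$
This holds automatically if no winning probability exceeds $1/2$.

The second seller fixes an *eligibility rule* $r\in\mathcal D(V)$ before observing $s$. She then runs the best deterministic truthful auction for $F^s$ whose allocation rule satisfies $d\le r$. We denote its objective by $\mathsf{Det}^s(r)$.

**Lemma 4.2 (Transfer).** *Suppose that a scenario system with $n$ bidders has compatible auctions whose objective, averaged over $s\sim\pi$, is at least $A>0$. Suppose also that $\mathbb E_{s\sim\pi}\mathsf{Det}^s(r)\le B$ for all $r\in\mathcal D(V)$, where $B>0$. Then $\mathsf{Gap}_n(\mathsf{Obj})\ge A/B$.*

*Proof.* Let $C=(|\rho_1|+|\rho_2|)(1+\max_i\max V_i)$. This bounds the absolute objective of every truthful auction on $V$.

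Take $T=V$. For a winner list $\omega$, let $C\,g_s(\omega)$ be the best objective under $F^s$ among deterministic truthful auctions that, at each $v$, sell to $\omega(v)$ or to nobody. Never selling is allowed, so each $g_s$ is a score.

Given $\omega$, define $r_i(v)=1$ if $\omega(t,v_{-i})=i$ for all $t\in V_i$ with $t\ge v_i$, and $r_i(v)=0$ otherwise. Then $r\in\mathcal D(V)$, and by monotonicity every auction allowed by $\omega$ has $d\le r$. It follows that $Cg^*\le B$.

Take $M$, $X$ and $\sigma$ from Lemma 3.4. Choose $\eta>0$ so that $\eta M$ is smaller than $\varepsilon$ and than every difference between two values in the same $V_i$. Put
$$V'_i=\{t+\eta y\mid t\in V_i,\ y\in[M]\}.$$
These values are ordered lexicographically by $(t,y)$. The new prior $F'$ draws $x$ uniformly from $X$, draws $v\sim F^{\sigma(x)}$, and outputs $v+\eta x$.

*Deterministic auctions.* Let $(d,p)$ be deterministic and truthful on $V'$. For each $v\in V$, the map $y\mapsto d(v+\eta y)$ lies in $\mathcal D([M]^n)$. Let $\omega(x)$ list the winners of these rules at $x$.

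For fixed $x$, the restriction of $(d,p)$ to the value sets $V_i+\eta x_i$ is truthful. If a winner has lowest winning bid $t_l+\eta x_i$ in this restriction and pays $c$, replace $c$ by $\min\{c,t_l\}$. By Lemma 2.1, this gives a truthful auction on $V$ with winner list $\omega(x)$. Its revenue and its welfare each change by at most $\varepsilon$. Conditional on $x$, the objective of $(d,p)$ is therefore at most $Cg_{\sigma(x)}(\omega(x))+C\varepsilon$. Property 2 of Lemma 3.4 gives
$$\mathsf{Det}(F')\le B+2C\varepsilon .$$

*A lottery.* Define
$$a_i(v+\eta y)=\begin{cases}a_i^{\sigma(x^i(y))}(v)&\text{if }x^i(y)\text{ exists},\\0&\text{otherwise.}\end{cases}$$
This is independent of $y_i$ and non-decreasing in $v_i$, so it is monotone. If $y\in X$, it equals the feasible allocation $a^{\sigma(y)}(v)$. If $y\notin X$, it is feasible by (2) and (3).

Fix the other bids, and suppose that $x^i(y)$ exists. The allocation of bidder $i$ can jump only at her lowest value, or between the consecutive values $t_{l-1}+\eta M$ and $t_l+\eta$. Let $c_l$ be her prices in the corresponding scenario's auction. Use $c_1$ for the first jump, and $\max\{c_l,\,t_{l-1}+\eta M\}$ for $l\ge2$. By Lemma 2.1 the resulting auction is truthful.

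For $x\in X$, its total payment and its welfare at $v+\eta x$ are each within $\varepsilon$ of those of $(a^{\sigma(x)},p^{\sigma(x)})$ at $v$. Property 1 of Lemma 3.4 now gives
$$\mathsf{Opt}(F')\ge A-3C\varepsilon .$$
For small $\varepsilon$ this is positive, and so is $\mathsf{Det}(F')$ by (1). Letting $\varepsilon\to0$ completes the proof. ∎

### 4.2 A Mixture of Deterministic Auctions

Sort the values as $v_{(1)}\ge\dots\ge v_{(n)}$, breaking ties by index, and put $v_{(n+1)}=0$. The *top-$k$ lottery* [9] sells to a uniformly random one of the $k$ highest bidders, at price $v_{(k+1)}$. Its objective at $v$ is
$$\Lambda_k(v)=\frac1k\sum_{j=1}^kv_{(j)}-\beta v_{(k+1)}.$$

It is a mixture of deterministic truthful auctions. To see this, choose the winner among the top $k$ by a random priority order drawn in advance. For a fixed order, a bidder either cannot win, or faces a price equal to the $k$-th highest of the other bids (zero if $k=n$).

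Put $\mu_k=k(\gamma_k-\gamma_{k+1})$ for $k<n$, and $\mu_n=n\gamma_n$. These weights are positive.

**Lemma 4.3.** *We have $\sum_k\mu_k=H_{n,\beta}$, and $\sum_k\mu_k\Lambda_k(v)=v_{(1)}$ for all $v\in\mathbb R_+^n$. Moreover,*
$$\beta H_{n,\beta}=H_{n,\beta}-1+\beta n\gamma_n.\tag{4}$$

*Proof.* Telescoping gives $\sum_{k\ge j}\mu_k/k=\gamma_j$, and summing this over $j$ gives the first claim. The recursion for $\gamma$ gives $\beta\mu_k=\gamma_{k+1}$ for $k<n$. So in $\sum_k\mu_k\Lambda_k(v)$, the coefficient of $v_{(1)}$ is $\gamma_1=1$, and that of $v_{(j)}$ is $\gamma_j-\beta\mu_{j-1}=0$ for $2\le j\le n$. Summing $\beta\mu_k$ over all $k$ gives (4). ∎

Run the top-$k$ lottery with probability $\mu_k/H_{n,\beta}$. Since payments are non-negative, we obtain
$$\mathsf{Det}(F)\ \ge\ \frac{\mathbb E\,v_{(1)}}{H_{n,\beta}}\ \ge\ \frac{\mathsf{Opt}(F)}{H_{n,\beta}}.$$
This is the upper bound in Theorem 4.1.

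### 4.3 Hiding the Two Highest Bidders

**Lemma 4.4.** $\mathsf{Gap}_n(\mathsf{SW}-\beta\,\mathsf{Rev})\ge H_{n,\beta}-\frac12n\gamma_n$.

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent, with
$$\Pr[\xi_i\ge t]=\big(1-(1-\beta)t\big)^{\beta/(1-\beta)}\qquad\text{for }0\le t\le\tfrac1{1-\beta}.$$
If $\beta=1$, take $\Pr[\xi_i\ge t]=e^{-t}$ instead. Integrating the tail gives $\mathbb E[\xi_i-t\mid\xi_i\ge t]=1-(1-\beta)t$. Hence, for every $t\ge0$ with $\Pr[\xi_i\ge t]>0$,
$$\mathbb E[\xi_i-\beta t\mid\xi_i\ge t]=1.\tag{5}$$

Fix a positive integer $K$, and round each $\xi_i$ down to a value $v_i$ in $V_i=\{0,\frac1K,\frac2K,\dots,K\}$. The scenario is the profile itself: $\Sigma=V$, the distribution $\pi$ is the law of $v$, and $F^s$ is the point mass at $s$.

In scenario $s$, ignore the bids and give the item for free to each of the two highest bidders of $s$ with probability $1/2$. These auctions are truthful and compatible. Their average objective is $A_K=\frac12\mathbb E[v_{(1)}+v_{(2)}]$.

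Now fix an eligibility rule $r$, and let $\theta_i(v_{-i})$ be the lowest value at which $i$ is eligible, if there is one. By Lemma 2.1, a deterministic truthful auction with $d\le r$ charges a winner $i$ at least $\theta_i(v_{-i})-1/K$. Therefore
$$\mathsf{Det}^v(r)\le\sum_{i:\ r_i(v)=1}\Big(\xi_i-\beta\,\theta_i(v_{-i})+\frac1K\Big),$$
where every term is non-negative. Given $v_{-i}$, bidder $i$ is eligible exactly when $\xi_i\ge\theta_i(v_{-i})$. By (5),
$$\mathbb E\,\mathsf{Det}^v(r)\le\Big(1+\frac1K\Big)\sum_i\Pr[r_i(v)=1]\le1+\frac1K .$$
Apply Lemma 4.2 and let $K\to\infty$. By dominated convergence, the gap is at least $\frac12\mathbb E[\xi_{(1)}+\xi_{(2)}]$.

It remains to compute this expectation. Given the set of the $k$ highest bidders and $\xi_{(k+1)}=t$, their values are independent copies of $\xi_1$ conditioned on $\xi_1\ge t$. So (5) gives $\mathbb E\,\Lambda_k(\xi)=1$ for all $k$, and Lemma 4.3 yields $\mathbb E\,\xi_{(1)}=H_{n,\beta}$. The case $k=1$, together with (4), yields
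$$\mathbb E\,\xi_{(2)}=(H_{n,\beta}-1)/\beta=H_{n,\beta}-n\gamma_n .$$
Averaging the two expectations proves the lemma. ∎

*Proof of Theorem 4.1.* Both bounds in Point 1 have been proved. The recursion for $\gamma$ gives
$$n\gamma_n=\prod_{j=2}^n\frac{\beta j}{\beta j+1-\beta}\le1 .$$
For $\beta=1$ we have $\gamma_j=1/j$, which gives Point 2. For $\beta<1$ the product tends to zero, because the harmonic series diverges. Then (4) gives $H_{n,\beta}\to1/(1-\beta)$, and Point 3 follows. ∎

## 5 Application: Revenue from a Hidden Pair

We finish with revenue. As in [5], one large bidder faces a price that is encoded in the bids of many small bidders. When she declines, the seller would like to sell to a small bidder. Those who encode the price are of little use for this, since monotonicity forces them to keep winning when their bids encode other prices.

Two of our small bidders take no part in the encoding, and their identity is the scenario. A lottery can split the item between them, while a deterministic auction can rarely reach either.

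> **Theorem 5.1 (Revenue).** *For single-item auctions with $n\ge4$ bidders and correlated private values, and for every positive integer $m$,*
> $$\mathsf{Gap}_n(\mathsf{Rev})\ \ge\ \frac{1+e^{-1}(m-1)(1-e^{-1/m})}{1+2m/(n-2)}.$$
> *In particular, $\mathsf{Gap}_n(\mathsf{Rev})\ge1+1/e-O(n^{-1/2})$.*

### 5.1 The Scenario System

**The large bidder.** Put $u_l=e^{-(m+1-l)/m}$ for $l\in[m+1]$, so that $u_1=1/e$. Bidder $n$ has the possible values $z_l=1/(1-u_l)$ for $l\in[m]$. They satisfy $1<z_1<2$ and $1+z_1u_1=z_1$.

For $h\in[m]$, let $R_h$ be the equal-revenue distribution on $\{z_1,\dots,z_h\}$, given by $\Pr[v_n\ge z_l]=z_1/z_l$ for $l\le h$. Let $\hat h\in[m]$ be a random index with $\Pr[\hat h\ge l]=u_1/u_l$ for $l\in[m]$. Then
$$\mathbb E\,u_{\hat h}=u_1+\sum_{l=2}^m(u_l-u_{l-1})\frac{u_1}{u_l}=u_1+e^{-1}(m-1)(1-e^{-1/m}).\tag{6}$$

**The small bidders.** Fix $\delta\in(0,\frac12)$ and a large integer $Y$. Each bidder $j\in[n-1]$ has a value $1+\delta y_j/Y$, where $y_j\in\{0,\dots,Y\}$. We write profiles as $(y,v_n)$. For $S\subseteq[n-1]$, let $Q_S$ be the set of vectors $y$ whose zero coordinates are exactly those in $S$.

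**The scenarios.** The scenario is a uniformly random pair $S\subseteq[n-1]$. The prior $F^S$ draws $y$ uniformly from $Q_S$, and then draws $v_n\sim R_{h(y)}$. The indices $h(y)$ are fixed by the next lemma.

Call a function $\tau:Q_S\to[m+1]$ *simple* if it has the form
$$\tau(y)=1+\max\{l\in[m]\mid y\in E_{l,j}\text{ for some }j\in[n-1]\setminus S\},$$
where $\max\emptyset=0$ and each $E_{l,j}\subseteq Q_S$ is closed under increasing coordinate $j$.

**Lemma 5.2.** *For sufficiently large $Y$, the indices $h(y)$ can be chosen so that, for every pair $S$, every simple $\tau$, and $y$ uniform in $Q_S$,*
$$\mathbb E_y\,u_{h(y)}\ge\mathbb E\,u_{\hat h}-\delta\qquad\text{and}\qquad\mathbb E_y\big[u_{\tau(y)}\mathbf 1[h(y)\ge\tau(y)]\big]\le u_1+\delta .$$

*Proof.* The sets $Q_S$ are disjoint, so we treat each pair separately. Choose the $Y^{n-3}$ indices $h(y)$ as independent copies of $\hat h$. For every $l\in[m+1]$ we have $u_l\Pr[\hat h\ge l]\le u_1$. By Hoeffding's inequality, each required inequality fails with probability at most $\exp(-2\delta^2Y^{n-3})$.

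A set $E_{l,j}$ is determined by one threshold on each of $Y^{n-4}$ lines. So there are at most $(Y+1)^{mnY^{n-4}}$ simple functions, and a union bound succeeds for large $Y$. ∎

### 5.2 Comparing the Two Sellers

*Proof of Theorem 5.1.* We verify the two hypotheses of Lemma 4.2.

*Compatible auctions.* In scenario $S$, use the following auction.

- If $y$ has exactly two zeros, bidder $n$ wins when $v_n\ge z_{h(y)}$, and she pays $z_{h(y)}$. This part does not depend on $S$.
- A bidder $j\in S$ wins with probability $1/2$, and pays $1/2$, if $(0,y_{-j})\in Q_S$ and $v_n<z_{h(0,y_{-j})}$.
- There are no other allocations or payments.

Bidder $n$ faces a posted price. A small bidder cannot influence her own outcome, and her value is at least $1$. So the incentive and participation constraints hold.

Suppose that a small bidder $j$ has a positive allocation at $(y,v_n)$ in some scenario. If $y_j=0$, then $v_n<z_{h(y)}$. If $y_j>0$, then $y$ has only one zero. In both cases bidder $n$ loses at this profile, in every scenario. Within one scenario at most two small bidders are served, each with probability $1/2$. The auctions are therefore feasible and compatible.

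Given $y\in Q_S$, bidder $n$ buys with probability $z_1/z_{h(y)}$ and pays $z_1$ in expectation. Otherwise the pair pays $1$ in total. The revenue is thus $z_1+1-z_1/z_{h(y)}=1+z_1u_{h(y)}$. By Lemma 5.2 and (6), we may take
$$A=z_1\Big(1+e^{-1}(m-1)(1-e^{-1/m})\Big)-2\delta .$$

*Deterministic revenue from outside the pair.* Fix an eligibility rule $r$, a pair $S$, and a deterministic truthful auction with $d\le r$. The sets $E_{l,j}=\{y\in Q_S\mid r_j(y,z_l)=1\}$ define a simple function $\tau$. Fix $y\in Q_S$, and abbreviate $t=\tau(y)$ and $h=h(y)$.

Small bidders outside $S$ can win only when $v_n\in\{z_1,\dots,z_{t-1}\}$, and they pay at most $1+\delta$. Bidder $n$ cannot win at any of these values. Indeed, if $t\ge2$ then a small bidder is eligible at $z_{t-1}$, and $r_n$ is monotone.

If $h<t$, bidder $n$ never wins, so the bidders outside $S$ pay at most $1+\delta$. If $h\ge t$, she pays at most $z_1$ in expectation, by Lemma 2.1 and the equal-revenue property. The small bidders outside $S$ then win with probability at most $1-z_1/z_t$. In both cases, the expected revenue from outside $S$ is at most
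$$1+\delta+z_1u_t\,\mathbf 1[h\ge t].$$
By Lemma 5.2, its average over $y$ is at most $1+\delta+z_1(u_1+\delta)\le z_1+3\delta$.

*Deterministic revenue from the pair.* Fix $l\in[m]$ and distinct $j,j'\in[n-1]$. Raising $y_j$ from $0$ to a uniform element of $[Y]$ turns a uniform vector in $Q_{\{j,j'\}}$ into a uniform vector in $Q_{\{j'\}}$. By monotonicity,
$$\Pr_{y\in Q_{\{j,j'\}}}[r_j(y,z_l)=1]\ \le\ \Pr_{y\in Q_{\{j'\}}}[r_j(y,z_l)=1].$$
For fixed $j'$ and $l$, the right-hand sides sum over $j$ to at most $1$. Sum also over $j'$ and $l$. For a uniform pair $S$ and a uniform $y\in Q_S$, the probability that a member of $S$ is eligible at some $(y,z_l)$ is then at most
$$\frac{m(n-1)}{\binom{n-1}2}=\frac{2m}{n-2}.$$
Each sale to the pair earns at most $1+\delta$. We may therefore take
$$B=z_1+3\delta+(1+\delta)\frac{2m}{n-2}.$$

Lemma 4.2 gives $\mathsf{Gap}_n(\mathsf{Rev})\ge A/B$. Letting $\delta\to0$ and using $z_1>1$ proves the displayed bound. Finally, $(m-1)(1-e^{-1/m})\ge1-\frac3{2m}$, so the choice $m=\lceil\sqrt n\,\rceil$ gives $1+1/e-O(n^{-1/2})$. ∎

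## Appendix

### A Proof of Lemma 2.1

Write $\Delta_l=a(l)-a(l-1)$. A truthful auction satisfies
$$t_{l-1}\Delta_l\le p(l)-p(l-1)\le t_l\Delta_l\qquad\text{for all }l\in[K].$$
For $l=1$, these inequalities are non-negativity of the payment and individual rationality. For $l\ge2$, they are the two incentive constraints between $t_{l-1}$ and $t_l$, and they force $\Delta_l\ge0$. So $a$ is monotone, and $p(l)-p(l-1)=c_l\Delta_l$ for some $c_l\in[t_{l-1},t_l]$.

Conversely, suppose that $a$ is monotone and that $p$ has the stated form. Then payments are non-negative. A bidder with value $t_k$ who bids $t_{k'}$ has utility $\sum_{l\le k'}(t_k-c_l)\Delta_l$. The terms with $l\le k$ are non-negative, and those with $l>k$ are non-positive. Her utility is therefore maximized, and non-negative, at $k'=k$. ∎
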